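\documentclass[twocolumn]{autart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\begin{frontmatter}

\title{Between standard and strong opacity:\\ guessing intruders in discrete-event systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Opacity asks whether an intruder can be certain of a secret. A system can be opaque in the standard sense although an intruder, by drawing lots, names the time of a secret visit with probability close to one. We study the best success probability that an intruder can guarantee in a partially-observed nondeterministic finite-state automaton, when correctness of a guess is a regular property. For guessing a visit time, this \emph{guessing value} is zero exactly when the system is strongly infinite-step opaque. Our main theorem concerns guesses that name a fixed number of instants: up to any given error, the intruder needs only boundedly many instants, however long the observation is. It follows that, for a regular format of guesses, the value is approximable for all systems and correctness conditions if and only if the format has polynomial growth. For these formats, value one is decidable, and near-optimal finite-state supervisors are computable whenever the supervisor sees no more than the intruder, or sees all controllable and intruder-observable events. For visit times, comparing the value with $1/2$ is undecidable, and approximately optimal enforcement under equal observations is 2EXPTIME-complete.
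\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

A system is opaque if an intruder who knows its model and watches some of its events can never be sure of a secret. The notion comes from the analysis of security protocols~\cite{Maz}. For discrete-event systems (DESs), it has been developed into current-state, infinite-step and many other versions~\cite{SH07,SH12,Win}, together with methods of enforcement by supervisory control~\cite{DDM,Cui}. A recent survey is~\cite{Yin}.

The standard versions allow a different innocent explanation for each time instant. An intruder may therefore know that a secret state was visited without knowing when. This led to strong $K$-step and infinite-step opacity~\cite{FM,MYL}, and to the strong current-state and initial-state opacity of Han et al.~\cite{Han}, in which a single run must serve as the explanation throughout. Han et al. verify these properties by a concurrent composition and ask for their enforcement. Further algorithms appear in~\cite{BM,HZL}.

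The examples in~\cite{Han} suggest another question: how much is the intruder's disjunctive knowledge worth? If a secret state was certainly visited at one of two instants, a coin toss names a correct instant with probability at least $1/2$. This guarantee needs no probabilistic model of the system. Standard opacity is compatible with guarantees arbitrarily close to $1$, whereas strong infinite-step opacity forbids every positive guarantee. A designer needs to know where between these extremes a system lies, and how far control can move it. The same question arises for richer guesses, such as the times at which a user entered and left a secret region.

We call the best guarantee the \emph{guessing value}. A guess is a word from a regular language, its \emph{format}, and a finite automaton decides whether it is correct for a run. The format is \emph{sparse} if it has polynomially many words of each length. The contributions are as follows.

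\begin{itemize}
\item For guesses naming $k$ instants and any $\varepsilon>0$, we compute $M$ such that on every observation some $M$ instants give the intruder the full value up to $\varepsilon$ (Theorem~\ref{th:main}). Consequently a finite automaton computes the values of all observations up to $\varepsilon$.
\item We classify the regular formats. For a sparse format the guessing value can always be approximated. For any other format, no algorithm separates values at most $1/3$ from values at least $2/3$ for all systems and correctness conditions (Theorem~\ref{th:dich}).
\item For sparse formats it is decidable whether the value is $1$ (Theorem~\ref{th:one}). Comparison with $1/2$ is undecidable already for visit times (Proposition~\ref{pr:exact}).
\item For sparse formats we compute near-optimal finite-state supervisors, known to the intruder, in two architectures with nested observations (Theorem~\ref{th:enf}). For visit times and equal observations, the approximation problem is 2EXPTIME-complete (Theorem~\ref{th:2exp}).
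\end{itemize}

Existing probabilistic measures of opacity assume given transition probabilities~\cite{BMS,SH14}. Our game on a single observation is closer to network interdiction~\cite{WW}. For visit times without a supervisor, the guessing value can be written as the supremum of a ratio of distance automata. In that special case, approximability also follows from Colcombet and Daviaud~\cite{CD} (see also~\cite{DGM}), and the value-one problem reduces to~\cite{DP}. Those results concern costs that add up along a run. They do not cover lotteries over pairs or tuples of instants, nor enforcement. The usual sampling argument for matrix games~\cite{Alt,LY} gives a support that grows with the observation, so it does not yield Theorem~\ref{th:main} either.

Section~\ref{sec2} fixes the model and recalls standard and strong opacity. Section~\ref{sec3} defines the guessing value and studies its verification. Section~\ref{sec4} treats enforcement, and Section~\ref{sec5} lists what remains open.

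\section{Preliminaries}\label{sec2}

\subsection{System model}

A system is a nondeterministic finite-state automaton $G=(X,\Sigma,\delta,X_0)$ with observable events $\Sigma_o\subseteq\Sigma$ and secret states $X_S\subseteq X$. The \emph{observation} of a run is its sequence of observable events. We view a run as a word of transitions. It begins with an artificial transition $\bot\stackrel{\triangleright}{\rightarrow}x_0$, where $x_0\in X_0$ and $\bot,\triangleright$ are new symbols.

An \emph{epoch} (cf.~\cite{Win}) is a path consisting of one transition labeled in $\Sigma_o\cup\{\triangleright\}$ followed by any number of unobservable transitions. It is \emph{secret} if one of its transitions enters $X_S$. A run whose observation has length $\ell$ is a product $\eta_0\cdots\eta_\ell$ of epochs, and we call $0,\dots,\ell$ its \emph{instants}. It is \emph{non-secret} if none of its epochs is secret.

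We write $[k]=\{1,\dots,k\}$. Two random variables are \emph{$\varepsilon$-close} if their laws have total variation distance at most $\varepsilon$. Errors given to algorithms are rational.

\subsection{Standard and strong opacity}

\begin{definition}[\cite{Han,MYL}]
$G$ is \emph{strongly infinite-step opaque} (Inf-SSO) if every observation of $G$ is the observation of a non-secret run. It is \emph{strongly current-state} (resp., \emph{initial-state}) \emph{opaque}, abbreviated SCSO (resp., SISO), if this holds for the observations of all runs that end (resp., start) in $X_S$.
\end{definition}

When all events are observable, \emph{standard infinite-step opacity}~\cite{SH12} requires, for every observation and every instant $t$, a run with that observation whose $t$th epoch is not secret.

\begin{example}\label{ex:one}
Take one observable event $\sigma$, labeling the transitions $x_1\to x_1$, $x_1\to x_2$, $x_2\to x_3$ and $x_3\to x_3$. Let $X_0=\{x_1,x_2\}$ and $X_S=\{x_1,x_3\}$. The system can be in $x_2$ at any instant, so it is standard infinite-step opaque. But no run is in $x_2$ twice. After observing $\sigma^\ell$, an intruder who picks an instant uniformly hits a secret visit with probability at least $\ell/(\ell+1)$, whichever run occurred.
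\end{example}

\subsection{Ramseyan splits}

We use Simon's factorization theorem~\cite{Sim} in the form given by Colcombet~\cite{Col}. The \emph{cuts} of a sequence $s_1,\dots,s_N$ are $0,\dots,N$, with cut $p$ lying just after $s_p$.

\begin{theorem}[\cite{Sim,Col}]\label{th:simon}
For every sequence $s_1,\dots,s_N$ in a finite semigroup $S$, the cuts can be given levels in $\{1,\dots,|S|\}$ with the following property. If an interval of cuts contains no level above $h$, then the products $s_{z+1}\cdots s_{z'}$, over all cuts $z<z'$ of level $h$ in that interval, equal one and the same idempotent.
\end{theorem}

Such an assignment is called a \emph{split}.

\section{Guessing value}\label{sec3}

\subsection{Notion of guessing value}

\begin{definition}
A \emph{task} consists of a regular language $F$, the \emph{format}, and a deterministic finite automaton $R$, the \emph{referee}. A \emph{guess} for an observation $\alpha$ of length $\ell$ is a word $d=d_0\cdots d_\ell\in F$. It is \emph{correct} for the run $\pi=\eta_0\cdots\eta_\ell$ if $R$ accepts $d_0\eta_0\cdots d_\ell\eta_\ell$. The \emph{guessing value} of $\alpha$ is
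\begin{equation}\label{eq:v}
v(\alpha)=\max_{\mu}\min_{\pi}\Pr_{d\sim\mu}[\,d\text{ is correct for }\pi\,],
\end{equation}
where $\mu$ ranges over distributions on guesses and $\pi$ over runs with observation $\alpha$. If there is no guess, $v(\alpha)=0$. We put $v(G)=\sup_\alpha v(\alpha)$.
\end{definition}

There are finitely many guesses, so the runs fall into finitely many classes and \eqref{eq:v} is the value of a matrix game. By the minimax theorem, $v(\alpha)$ is also the least success probability of the best single guess, over all distributions on the runs with observation $\alpha$. Thus no assignment of probabilities to the runs can hide the secret better than $v(\alpha)$.

In a \emph{$k$-instant task}, $k\ge1$, a guess is a tuple $(c,t_1,\dots,t_k)$. Here $c$ comes from a finite set of \emph{claims} and the $t_j$ are instants. Claim $c$ has its own referee $R_c$, which reads the run with epoch $i$ preceded by the set $\{j:t_j=i\}$. This is a task with a sparse format. The \emph{timing task} has $k=1$ and the single claim ``epoch $t_1$ is secret''.

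\begin{proposition}
For the timing task, $G$ is Inf-SSO if and only if $v(G)=0$. It is SCSO (resp., SISO) if and only if $v$ vanishes on the observations of runs ending (resp., starting) in $X_S$. If all events are observable, $G$ is standard infinite-step opaque if and only if $v(\alpha)<1$ for every $\alpha$.
\end{proposition}

\begin{pf}
A non-secret run defeats every guess. If $\alpha$ has no such run, the uniform guess gives $v(\alpha)\ge1/(\ell+1)$. If some instant is secret in all runs, then $v(\alpha)=1$. Otherwise, choose for each instant a run that is not secret there. The uniform mixture of these runs gives $v(\alpha)\le\ell/(\ell+1)$. \qed
\end{pf}

A sparse regular language is a finite union of sets $u_0y_1^+u_1\cdots y_j^+u_j$ with nonempty words $y_i$. Every other regular language contains a set $u\{y,z\}^*u'$ with $|y|=|z|$ and $y\ne z$; see~\cite{SYZS}.

\begin{lemma}\label{le:sparse}
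Every task with a sparse format can be effectively replaced by a $k$-instant task that has the same value against every set of runs with a common observation.
\end{lemma}

\begin{pf}
Use one claim for each set in the union. A word of that set is determined by the last positions of its blocks $y_i^+$. The claim says that $t_1,\dots,t_j$ describe such a word of the right length and that this word is correct. This is a regular condition. Unused instants are ignored. Tuples that describe no word always lose, so they do not affect the value. \qed
\end{pf}

\subsection{Bounding the number of instants}\label{sec:main}

Fix $G$ and a $k$-instant task. To cover supervised systems as well, we let a \emph{letter} be any set of transitions. A \emph{run over} a word $w=a_0\cdots a_\ell$ is a run $\eta_0\cdots\eta_\ell$ in which each $\eta_i$ uses only transitions from $a_i$. Let $a_\sigma$ consist of the $\sigma$-transitions and all unobservable transitions. Then the observation $\sigma_1\cdots\sigma_\ell$ corresponds to $a_\triangleright a_{\sigma_1}\cdots a_{\sigma_\ell}$.

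Define $v(w)$ by \eqref{eq:v} with runs over $w$. Define $v(w,T)$ in the same way, with all guessed instants restricted to a set $T$ of positions. These values are $0$ if there is no run or no guess. We aim to find a bounded $T$ for which $v(w,T)$ is close to $v(w)$.

\emph{Types.} Let $S$ be the product of the monoid of relations on $X\cup\{\bot\}$ and the transformation monoids of the referees. An epoch $\eta$ from $x$ to $x'$ defines a map $\omega:2^{[k]}\to S$, where $\omega(J)$ consists of the relation $\{(x,x')\}$ and the actions of the word $J\eta$ on the referees. The \emph{options} of a letter $a$ are the maps defined by epochs using only transitions from $a$, plus one dummy map whose relation is always empty. They form a finite set, computable by graph search.

A \emph{labeling} $\rho$ of a word picks an option $\omega_i$ at each position $i$. A \emph{marking} $\tau$ is a partial map from $[k]$ to the positions. Put
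\[
[\rho,\tau]=\prod_i\omega_i(\tau^{-1}(i)),\qquad [\rho]=[\rho,\emptyset],
\]
and call $[\rho]$ the \emph{type} of $\rho$. There are computable sets $V,W_c\subseteq S$ with the following properties. A labeling comes from a run if and only if $[\rho]\in V$. In that case a guess $(c,\tau)$, with $\tau$ total, is correct if and only if $[\rho,\tau]\in W_c$.

Let $E(w)$ be the set of types of all labelings of $w$. Then $E(ww')=E(w)E(w')$ in the monoid of subsets of $S$. For $E\subseteq S$ write $E^1=E\cup\{1\}$.

The next definition resembles Le Cam's approximate sufficiency~\cite{LC}.

\begin{definition}
Let $T'\subseteq T$ be sets of positions of a word. We say that $T'$ \emph{$\varepsilon$-represents} $T$ if there are
\begin{itemize}
\item for each labeling $\rho$, a random labeling $\tilde\rho$ that always has type $[\rho]$, and
\item for each marking $\tau$ in $T$, a random marking $\tau'$ in $T'$ with the same domain, whose law does not depend on $\rho$,
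\end{itemize}
such that $[\tilde\rho,\tau]$ and $[\rho,\tau']$ are $\varepsilon$-close for all $\rho$ and $\tau$.
\end{definition}

\begin{lemma}\label{le:rep}
\begin{itemize}
\item[(a)] If $T'$ $\varepsilon$-represents $T$, then $v(w,T')\ge v(w,T)-\varepsilon$.
\item[(b)] If, moreover, $T''$ $\varepsilon'$-represents $T'$, then $T''$ $(\varepsilon+\varepsilon')$-represents $T$.
\item[(c)] If $T_i'$ $\varepsilon$-represents $T_i$ in $w_i$ for each $i$, then $\bigcup T_i'$ $k\varepsilon$-represents $\bigcup T_i$ in $w_1\cdots w_m$.
\item[(d)] Let $T_1,\dots,T_L\subseteq T$ with $L\ge3$, and let each element of $T$ be missing from at most two of these sets. If $T_o'$ $\varepsilon$-represents $T_o$ for each $o$, then $\bigcup T_o'$ $(\varepsilon+2k/L)$-represents $T$.
\end{itemize}
\end{lemma}

\begin{pf}
(a) Draw $(c,\tau)$ optimally for $T$ and guess $(c,\tau')$. If $[\rho]\in V$, then $[\tilde\rho]\in V$. Hence $(c,\tau)$ succeeds against an independent $\tilde\rho$ with probability at least $v(w,T)$. The success probability of $(c,\tau')$ against $\rho$ differs from this by at most $\varepsilon$.

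(b) Compose the random maps, using independent randomness.

(c) Apply the random maps independently in the factors. Unmarked factors keep their types exactly, and at most $k$ factors are marked.

(d) Choose $o$ uniformly and use the maps for $T_o$. With probability at most $2k/L$, the marking does not lie in $T_o$. In that case use any marking in $\bigcup T_o'$ with the same domain. \qed
\end{pf}

\emph{Sampling.} We next describe how to place marks without knowing the labeling. Let $N=B^D$ with $B\ge3$. The interval $[N]$ is the \emph{window} of depth $0$. Each window of depth less than $D$ is divided into $B$ equal consecutive windows, its \emph{children}. For $1\le j\le k$, a \emph{sample} $(I,p_1,\dots,p_j)$ is drawn as follows. Choose a depth uniformly in $\{0,\dots,D-1\}$, and a uniform window $I$ of that depth. Choose $j$ children of $I$ uniformly and independently, and sort them from left to right. Independently for each $i$, choose $p_i$ uniformly in the $i$th of them.

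Fix $s_1,\dots,s_N\in S$ and a split of this sequence. The \emph{hubs} of $I$ are the cuts $p\in I$ whose level is maximal in $I$. Call $I$ \emph{even} if each child contains a hub. Call the sample \emph{spread} if $I$ is even and at least two whole children lie before $p_1$, between any two consecutive $p_i$, and after $p_j$.

For an even window, let $e$ be the idempotent between its hubs, $g$ the product up to its first hub, and $g'$ the product after its last hub. For $p\in I$ outside the first and last child, let $l_p=s_{z+1}\cdots s_{p-1}$ and $r_p=s_{p+1}\cdots s_{z'}$, where $z<p\le z'$ are the nearest hubs. Then
\begin{equation}\label{eq:hub}
s_1\cdots s_N=geg',\qquad l_ps_pr_p=e.
\end{equation}

Part (b) of the next lemma is the random-scale martingale argument used, for example, by Drucker~\cite{Dru}.

\begin{lemma}\label{le:sample}
(a) The window $I$ fails to be even with probability at most $B|S|/D$. The sample fails to be spread with probability at most $B|S|/D+4k^2/B$. If it is spread, replacing each $s_{p_i}$ by an arbitrary $m_i\in S$ turns $s_1\cdots s_N$ into
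\begin{equation}\label{eq:form}
g\,e\,y_1\,e\,y_2\,e\cdots y_j\,e\,g',\qquad y_i=l_{p_i}m_ir_{p_i}.
\end{equation}
(b) Let $\chi$ color $[N]$ with at most $Y$ colors. Given $I$, let $q_1,\dots,q_j$ be independent and uniform in $I$. Then $(I,\chi(p_1),\dots,\chi(p_j))$ and $(I,\chi(q_1),\dots,\chi(q_j))$ are $k\sqrt{Y/D}$-close.
\end{lemma}

\begin{pf}
Let $I_0\supset\dots\supset I_D$ be obtained by repeatedly passing to a uniform child. Then $I$ has the law of $I_d$ for a uniform $d<D$.

(a) The maximal level drops fewer than $|S|$ times along this chain. If $I_d$ is not even, it drops in the next step with probability at least $1/B$. This gives the first bound. A chosen child is among the first or last two with probability at most $4/B$. Two chosen children have indices differing by at most two with probability at most $5/B$. Since $4j+5\binom j2\le4k^2$, the second bound follows. In a spread sample, every gap contains two distinct hubs. Hence the product between consecutive factors $y_i$ is $e$, as are the products from the first hub to $y_1$ and from $y_j$ to the last hub. This is \eqref{eq:form}.

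(b) The color distributions $\nu_d$ of the windows $I_d$ form a martingale of Euclidean norm at most $1$. So $\sum_d\mathbb E\|\nu_{d+1}-\nu_d\|_2^2\le1$. By the Cauchy--Schwarz inequality, the expected total variation distance between the color distributions of $I$ and of a uniform child is at most $\sqrt{Y/D}$. Given $I$ and the chosen children, both color sequences have product laws. Their distance is at most the sum of the $j$ individual distances. Sorting does not change this sum, so its expectation is at most $k\sqrt{Y/D}$. \qed
\end{pf}

\emph{Units.} Let $E\subseteq S$ satisfy $EE=E$. A \emph{unit} is a word $fuf'$ with $E(f)=E(u)=E(f')=E$, together with a set of \emph{live} positions inside its \emph{core} $u$. Number the live positions from left to right. The \emph{table} of a labeling $\rho$ is the map $\tau\mapsto[\rho,\tau]$ on markings of live positions, including the empty marking. The \emph{kind} of a unit consists of its number of live positions and its set of tables.

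The end factors $f,f'$ can take any type in $E$. Hence, if $\varphi$ is a table of a unit, so is $x\varphi x'$ for all $x,x'\in E^1$. We call this operation \emph{padding}.

\begin{lemma}\label{le:units}
Given $M'$ and $\varepsilon>0$, one can compute $M''$ with the following property. In any product of units over a common $E$, each with at most $M'$ live positions, the set of live positions is $\varepsilon$-represented by a subset of size at most $M''$.
\end{lemma}

\begin{pf}
Let $K$ and $Z$ be computable bounds on the numbers of kinds and tables, and put $Y=|S|^{2|S|}Z^K$. Choose $B\ge3$ and then $D$ so that
\[
\zeta:=\frac{2B|S|}{D}+\frac{4k^2+2k}{B}+k\sqrt{Y/D}\le\frac{\varepsilon}{k},
\]
and let $N=B^D$. Call a product of units \emph{full} if it can be cut between units into $N$ \emph{parts}, each containing every kind that occurs in the product.

Every product is a concatenation of at most $(2N)^K$ segments, each full or a single unit. To see this, repeatedly cut off a shortest prefix containing all occurring kinds. If this succeeds $N$ times, the product is full. Otherwise it consists of fewer than $N$ single units and at most $N$ products with fewer kinds, and induction applies. By Lemma~\ref{le:rep}(c), it suffices to $\zeta$-represent the live positions of a full product by at most $NKM'$ positions.

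In each part, select one unit of each occurring kind. Let $T'$ be the set of live positions of the selected units.

\emph{The random marking.} Let $\tau$ have marks in exactly $j\ge1$ units, whose kinds from left to right are $\kappa_1,\dots,\kappa_j$. Let $\tau_i$ be the part of $\tau$ in the $i$th of them. Draw a sample. Obtain $\tau'$ by placing $\tau_i$ on the corresponding live positions of the selected unit of kind $\kappa_i$ in part $p_i$.

\emph{The random labeling.} Given $\rho$, let $s_p\in E$ be the type of part $p$, and fix a split of $s_1,\dots,s_N$. Let $\varphi_{p,\kappa}$ map a marking of the selected unit of kind $\kappa$ in part $p$ to the resulting marked type of the whole part. By padding, this is a table of kind $\kappa$, and $\varphi_{p,\kappa}(\emptyset)=s_p$.

Draw $I$ as in a sample. If it is not even, put $\tilde\rho=\rho$. Otherwise every unit of the product independently draws a uniform $q\in I$. If $q$ lies in the first or last child, it is replaced by a fixed element of the second child. A unit of kind $\kappa$ then receives a labeling with table
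\[
e\,l_q\,\varphi_{q,\kappa}\,r_q\,e .
\]
The first unit is also padded by $g$ on the left, and the last by $g'$ on the right. All these multipliers lie in $E^1$, so the labelings exist. By \eqref{eq:hub}, $[\tilde\rho]=geg'=[\rho]$.

\emph{Comparison.} Let the color $\chi(p)$ record all tables $\varphi_{p,\kappa}$. For each level $h$, let it also record the two products joining part $p$ to the nearest cuts of level $h$ on either side, with the value $1$ where no such cut exists. There are at most $Y$ colors. Expression \eqref{eq:form}, with $m_i=\varphi_{p_i,\kappa_i}(\tau_i)$, is a function $\Phi$ of $I$ and $\chi(p_1),\dots,\chi(p_j)$. Extend $\Phi$ arbitrarily to the remaining arguments.

If the sample is spread, then
\[
[\rho,\tau']=\Phi(I,\chi(p_1),\dots,\chi(p_j)).
\]
Let $q_1,\dots,q_j$ be the original draws of the units marked by $\tau$. If $I$ is even and none of these draws is replaced, then
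\[
[\tilde\rho,\tau]=\Phi(I,\chi(q_1),\dots,\chi(q_j)),
\]
because each unmarked unit contributes $e$. Some draw among the $j$ is replaced with probability at most $2k/B$. By Lemma~\ref{le:sample}, the two marked types are $\zeta$-close. \qed
\end{pf}

We can now prove the main result. The unmarked ends of the units are created by a shifting argument in the style of Baker~\cite{Bak}.

\begin{theorem}\label{th:main}
Given a system, a $k$-instant task and $\varepsilon>0$, one can compute $M$ such that every word $w$ has a set $T$ of at most $M$ positions with
\[
v(w)-\varepsilon\le v(w,T)\le v(w).
\]
One can also construct a deterministic finite automaton with rational state outputs whose output $\hat v(w)$ satisfies $\hat v(w)\le v(w)\le\hat v(w)+\varepsilon$ for all $w$.
\end{theorem}

\begin{pf}
Take a split of $E(a_0),\dots,E(a_\ell)$ in the monoid of subsets of $S$. It has at most $2^{|S|}$ levels. We prove by induction on $h$ that there is a computable function $M_h$, independent of $w$, with the following property: if all interior cuts of a factor have level at most $h$, then its set of positions is $\varepsilon$-represented by a set of size at most $M_h(\varepsilon)$. Lemma~\ref{le:rep}(a) then gives the first assertion.

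For $h=0$ the factor is a letter, and $M_0=1$. For $h>0$, we may assume that the factor has an interior cut of level $h$. Cutting at all such cuts gives pieces $b_0b_1\cdots b_mb_{m+1}$, where $b_1,\dots,b_m$ share an idempotent set of types $E$. Apply the induction hypothesis to each piece with error $\varepsilon_1=\varepsilon/(3k)$, and put $Q=M_{h-1}(\varepsilon_1)$. By Lemma~\ref{le:rep}(c), the union $U$ of the resulting sets $\varepsilon/3$-represents all positions.

Choose $L\ge\max(3,6k/\varepsilon)$. For each offset $o\in[L]$, obtain $U_o$ from $U$ by deleting the positions in the pieces $b_i$ with $1\le i\le m$ and $i\equiv o$ or $o+1\pmod L$. Declare the positions of $U_o$ live. For $i\equiv o+1$ and $1\le i\le m-L+1$, the word $b_i\cdots b_{i+L-1}$ is then a unit with at most $LQ$ live positions. These units are consecutive, and at most $L$ pieces remain at either end.

Apply Lemma~\ref{le:units} with $M'=LQ$ and error $\varepsilon_1$, and keep the live positions at both ends. By Lemma~\ref{le:rep}(c), $U_o$ is $\varepsilon/3$-represented by a set of size at most $M''+2LQ$. Parts (d) and (b) of that lemma complete the induction, with $M_h(\varepsilon)=L(M''+2LQ)$.

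For the second assertion, define tables and kinds of arbitrary pairs $(w,T)$ as for units. There are finitely many kinds with $|T|\le M$. The kind determines the matrix game defining $v(w,T)$, whose value is found by linear programming. When a letter is appended, as a live position or not, the new kind is computable from the old kind and the letter. The automaton stores the set of kinds of all $(w,T)$ with $|T|\le M$, and outputs the largest of their values. \qed
\end{pf}

\begin{remark}
The bound $M$ obtained in this way is not elementary, since every level of the split adds exponentials. Section~\ref{sec:timing} gives a much smaller structure for the timing task.
\end{remark}

\subsection{Verifying the guessing value}

We use two results on probabilistic finite automata with rational transition probabilities.
\begin{itemize}
\item[(P1)] No algorithm separates automata that accept some word with probability above $2/3$ from those that accept no word with probability above $1/3$~\cite{CL,MHC}.
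\item[(P2)] It is undecidable whether some word is accepted with probability above $1/2$, even if all transition probabilities lie in $\{0,1/2,1\}$~\cite{GO}.
\end{itemize}

\begin{theorem}\label{th:dich}
Let $F$ be a regular format. If $F$ is sparse, an algorithm computes $v(G)$ up to $\varepsilon$ from $G$, the referee and $\varepsilon>0$. If $F$ is not sparse, no algorithm taking $G$ and the referee as input separates $v(G)\le1/3$ from $v(G)\ge2/3$.
\end{theorem}

\begin{pf}
In the sparse case, use Lemma~\ref{le:sparse} and Theorem~\ref{th:main}. Return the largest output reachable on words corresponding to observations.

Otherwise $F\supseteq u\{y,z\}^*u'$ with $|y|=|z|$ and $y\ne z$, and we may take $u$ nonempty. Consider a probabilistic automaton whose probabilities have a common denominator $q\ge2$. Regard it as a deterministic automaton that reads an input letter and a uniform digit from $\mathbb Z_q$ at each step. Let $X=X_0=\mathbb Z_q$. The events are the input letters, all are observable, and all transitions are present.

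The referee rejects unless the guess is $uc_1\cdots c_mu'$, where each $c_i$ is a product of $q$ words from $\{y,z\}$. It simulates one step for each $c_i$. The input letter is the event of the last epoch covered by $c_i$. The digit is the state entered in that epoch plus the number of factors $z$ in $c_i$, modulo $q$. The guess is correct if the simulation accepts. This is a regular condition.

Either player can make the digits independent and uniform, by choosing its own summands in this way. So $v(\alpha)$ equals the acceptance probability of the simulated word, or $0$ if $\alpha$ has an unsuitable length. Every input word is simulated for some $\alpha$. Now apply (P1). \qed
\end{pf}

The error $\varepsilon$ cannot be dispensed with, even for the simplest task.

\begin{proposition}\label{pr:exact}
For the timing task, it is undecidable whether $v(G)\le1/2$.
\end{proposition}

\begin{pf}
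Take an automaton as in (P2), driven by one fair bit per step. The system stores its state $q$ and a nondeterministically chosen bit $b$. It then passes through a fixed list of tests, one observable event each, and is secret at a test when the tested condition holds. The conditions are $b=1$, the condition $b\oplus\mathbf 1[q=q']=1$ for each state $q'$, and the negations of all these. After the tests, the system either reads an input letter, updates $q$ using $b$ and repeats, or reads an end marker and enters a sink that is secret exactly when $q$ accepts.

Suppose a distribution on runs makes each instant secret with probability at most $1/2$. Then every condition in a completed list has probability exactly $1/2$. Subtracting these equations gives $\Pr[q=q',b=0]=\Pr[q=q',b=1]$ for every $q'$. By induction, $q$ has the same law as in the probabilistic automaton. Conversely, independent fair bits give probability $1/2$ at every test. By the minimax theorem, $v(G)\le1/2$ if and only if no word is accepted with probability above $1/2$. \qed
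\end{pf}

\subsection{Verifying whether the value is one}

In contrast, the behavior seen in Example~\ref{ex:one} can be detected exactly. We keep the notation of Section~\ref{sec:main} and use only the letters $a_\sigma$, $\sigma\in\Sigma_o\cup\{\triangleright\}$. A word then corresponds to an observation of $G$ if and only if $E(w)\cap V\ne\emptyset$.

Let $\mathcal P$ be the least set of triples $(E,J,A)$, with $E\subseteq S$, $J\subseteq[k]$ and $A\subseteq E\times S$, that is closed under three rules.
\begin{itemize}
\item[(R1)] For every letter $a$ and every $J$, it contains $(E(a),J,A)$, where $A$ is the set of pairs $(\omega(\emptyset),\omega(J))$ over the options $\omega$ of $a$.
\item[(R2)] With $(E,J,A)$ and $(E',J',A')$, where $J\cap J'=\emptyset$, it contains $(EE',J\cup J',AA')$. Pairs are multiplied componentwise.
\item[(R3)] With $(E,J_i,A_i)$ for $i=1,\dots,j$, where $j\ge1$, $EE=E$ and the $J_i$ are nonempty and disjoint, it contains $(E,\bigcup J_i,A)$. Here $A$ consists of all pairs
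\[
(geg',\;gey_1e\cdots y_jeg')
\]
such that $g,g'\in E^1$, $e\in E$ is idempotent, and each $(e,y_i)$ equals $(xsx',xmx')$ for some $(s,m)\in A_i$ and $x,x'\in E^1$.
\end{itemize}
The set $\mathcal P$ is finite and is computed by saturation.

\begin{theorem}\label{th:one}
For a $k$-instant task, $v(G)=1$ if and only if there are a claim $c$ and a triple $(E,[k],A)\in\mathcal P$ such that $E\cap V\ne\emptyset$ and $m\in W_c$ for all $(s,m)\in A$ with $s\in V$. Hence $v(G)=1$ is decidable for tasks with sparse formats.
\end{theorem}

\begin{pf}
$(\Leftarrow)$ It suffices to show the following for all $(E,J,A)\in\mathcal P$ and $\varepsilon>0$. There are a word $w$ with $E(w)=E$ and a random marking $\tau$ with domain $J$ such that, for every $\rho$, we have $([\rho],[\rho,\tau])\in A$ with probability at least $1-\varepsilon$.

This is immediate for (R1). For (R2), concatenate the words and mark them independently. For (R3), take words $w_i$ and random markings for the premises, and let $w=(w_1\cdots w_j)^N$. Draw a sample, and mark the copy of $w_i$ in part $p_i$ independently. Suppose the sample is spread and each marked copy yields a pair in $A_i$. Then \eqref{eq:hub} and \eqref{eq:form} put the resulting pair in $A$. By Lemma~\ref{le:sample}(a), the failure probability can be made arbitrarily small.

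$(\Rightarrow)$ Call a nonempty word $w$ \emph{$\beta$-rich} if there are random labelings $\rho_s$ of type $s$, for $s\in E(w)$, with the following property. For every marking $\tau$, some $(E(w),\mathrm{dom}\,\tau,A)\in\mathcal P$ satisfies
\[
\Pr\big[[\rho_s,\tau]=m\big]\ge\beta\quad\text{for all }(s,m)\in A.
\]
For the empty marking this is automatic, by (R1) and (R2).

We show that one $\beta>0$ serves for all words. For letters, choose uniformly among the options of the required type. A product of a $\beta$-rich and a $\beta'$-rich word is $\beta\beta'|S|^{-2}$-rich: choose an available factorization of $s$ uniformly, label the factors independently, and use (R2). By the induction over a split used in Theorem~\ref{th:main}, it remains to treat an arbitrarily long product of $\beta$-rich pieces with a common idempotent $E$, with a constant independent of its length.

Put $L=2k+1$, choose a uniform offset, and form units as in that proof. Each mark excludes at most two offsets. So every marking avoids the end factors of all units for at least one offset. Each core is a product of $L-2$ pieces, hence $\beta'$-rich for some $\beta'$ depending only on $\beta$, $k$ and $|S|$.

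We label the product of the units, with prescribed type $s\in E$, as follows. Since $EE=E$, the element $s$ is an arbitrarily long product of elements of $E$. A long enough product has an idempotent factor. Thus $s=geg'$ with $e\in E$ idempotent and $g,g'\in E^1$, and we choose such a triple uniformly. Each unit independently chooses a uniform $(x,s',x')\in E^1\times E\times E^1$ with $xs'x'=e$. It labels its core by an independent $\rho_{s'}$ and gives its ends the types $ex$ and $x'e$. The first and last units are padded by $g$ and $g'$.

For a nonempty marking inside the cores, apply (R3) to the triples of the marked cores. Each pair of the resulting set is obtained with probability at least $|S|^{-3}(\beta'|S|^{-3})^k$. Attach the fewer than $2L$ remaining pieces by the product construction above. The choice of offset costs a further factor $1/L$. This gives the required uniform $\beta$.

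Suppose now that no claim and triple as in the statement exist. For the word $w$ of an observation, draw $s$ uniformly from $E(w)\cap V$ and play $\rho_s$. The triple associated with any guess $(c,\tau)$ contains a pair $(s,m)$ with $s\in V$ and $m\notin W_c$. So the guess fails with probability at least $\beta/|S|$, and $v(G)\le1-\beta/|S|$. \qed
\end{pf}

\section{Enforcement of a small guessing value}\label{sec4}

\subsection{Notion of optimal enforcement}

Let $\Sigma_c$ be the set of controllable events and $\Sigma_s$ the set of events seen by the supervisor. A supervisor $\mathit{Sup}$ maps each word over $\Sigma_s$ to a \emph{pattern}, that is, a set of enabled events containing $\Sigma\setminus\Sigma_c$. It is \emph{deadlock-free} if every run of the closed loop $\mathit{Sup}/G$ can be extended. The intruder knows the supervisor, so $v(\mathit{Sup}/G)$ is defined using closed-loop runs only. Put
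\[
v^*=\inf\{v(\mathit{Sup}/G):\mathit{Sup}\text{ is deadlock-free}\}.
\]
Supervisors with infinite memory are included in this infimum.

\subsection{Enforcement for sparse formats}

\begin{theorem}\label{th:enf}
Let the task have a sparse format, and assume that (A) $\Sigma_s\subseteq\Sigma_o$ or (B) $\Sigma_o\cup\Sigma_c\subseteq\Sigma_s$. It is decidable whether a deadlock-free supervisor exists. If so, for any $\varepsilon>0$ one can compute a rational $\theta$ and a deadlock-free finite-state supervisor $\mathit{Sup}$ with
\[
\theta\le v^*\le v(\mathit{Sup}/G)\le\theta+\varepsilon.
\]
\end{theorem}

\begin{pf}
(A) The pattern can change only after the first transition of an epoch, and it is determined by the intruder's observation. Hence the closed-loop runs with observation $\sigma_1\cdots\sigma_\ell$ are exactly the runs over one word $w$. Its $i$th letter consists of the $\sigma_i$-transitions, with $\sigma_0=\triangleright$, and the unobservable transitions enabled after $\sigma_1\cdots\sigma_i$.

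Run the automaton of Theorem~\ref{th:main} on $w$, together with the set of current states of $G$. This set and the current pattern determine whether a deadlock is possible. For any threshold $\theta$, avoiding deadlocks and outputs above $\theta$ is therefore a finite safety game with partial observation. The subset construction solves it, and gives a finite-state winning strategy if any winning strategy exists~\cite{Rei}.

If the supervisor loses for the largest output, no deadlock-free supervisor exists. Otherwise let $\theta$ be the least output for which it wins. Every deadlock-free supervisor admits an output at least $\theta$, so $v^*\ge\theta$. A winning supervisor has value at most $\theta+\varepsilon$.

(B) Events outside $\Sigma_s$ cannot be disabled. So the supervisor's state estimate after a closed-loop history $u\in\Sigma_s^*$ is its open-loop estimate. Call two histories \emph{twins} if they have the same estimate and the same projection to $\Sigma_o$. Given a deadlock-free $\mathit{Sup}$, let $\mathit{Sup}'(u)$ be the union of the patterns $\mathit{Sup}(u')$ over all twins $u'$ of $u$ that occur under $\mathit{Sup}$. If there is no such twin, choose any pattern.

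Every history occurring under $\mathit{Sup}'$ has a twin occurring under $\mathit{Sup}$. Indeed, suppose this holds for $u$ and that $u\sigma$ occurs. Then $\sigma$ is enabled after some such twin $u'$ and is feasible from the common estimate. So $u'\sigma$ occurs under $\mathit{Sup}$ and is a twin of $u\sigma$.

It follows that $\mathit{Sup}'$ is deadlock-free and produces the same intruder observations as $\mathit{Sup}$. It also permits all runs of $\mathit{Sup}/G$. Additional runs can only lower \eqref{eq:v}, so $v(\mathit{Sup}'/G)\le v(\mathit{Sup}/G)$.

We may therefore restrict attention to supervisors that choose, at the start of each epoch, a map from estimates to patterns, based on the intruder's observation. Every such rule is implementable because $\Sigma_o\subseteq\Sigma_s$. Replace $G$ by its product with the deterministic estimator, and let the referees ignore the new component. Each chosen map specifies a set of permitted transitions. The closed-loop runs with a given observation are again the runs over one word, and the game of case (A) applies. \qed
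\end{pf}

\subsection{Complexity of enforcement for the timing task}\label{sec:timing}

For the timing task, the deletion of secret states in~\cite{Han} has a direct quantitative counterpart. Compose $N$ copies of $G$ epoch by epoch, and delete the joint epochs in which too many copies are secret.

\begin{lemma}\label{le:flow}
Let $n=|X|$ and $N\ge1$. If a word $w$ has a run, then there are $N$ runs over $w$, not necessarily distinct, of which at most $Nv(w)+n$ are secret at any one instant.
\end{lemma}

\begin{pf}
Form a layered network with source $\bot$ and nodes $(i,x,b)$. Such a node means that epoch $i$ ends in $x$ and has secrecy bit $b$. Edges represent the permitted epochs. An optimal distribution on runs gives a unit flow to the last layer, with at most $v(w)$ passing through the secret nodes of each layer. Multiply the flow by $N$, and give each node its throughput, rounded up, as a capacity. The integral flow theorem yields $N$ paths respecting these capacities. Each layer has at most $n$ secret nodes. \qed
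\end{pf}

\begin{theorem}\label{th:2exp}
Consider the timing task with $\Sigma_s=\Sigma_o$. Given a system that has a deadlock-free supervisor and rationals $\theta$ and $\varepsilon>0$ in binary, separating $v^*\le\theta$ from $v^*\ge\theta+\varepsilon$ is 2EXPTIME-complete. Hardness holds with all events observable and $1/\varepsilon$ polynomial in the size of the system.
\end{theorem}

\begin{pf}
\emph{Upper bound.} Let $N=\lceil2n/\varepsilon\rceil$. Call $w$ \emph{good} if it has $N$ runs of which at most $N\theta+n$ are secret at each instant. By Lemma~\ref{le:flow}, every word with a run and with $v(w)\le\theta$ is good. Every good word has $v(w)\le\theta+\varepsilon/2$, by mixing its $N$ runs uniformly.

Good words are recognized by a nondeterministic automaton whose states count the copies in each state of $G$. It has at most $(N+1)^{n+1}$ states, so its observer has doubly exponential size. Keeping the word good and avoiding deadlocks is a safety game on this observer and the state estimate, with at most $2^{|\Sigma|}$ patterns. Solving it separates the two cases.

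\emph{Lower bound.} Alternating exponential space equals 2EXPTIME~\cite{CKS}. Fix an alternating machine and an input. Its configurations are rows of $2^m$ cells, with $m$ polynomial in the input length. In each step both players supply a bit, of which the machine uses one. The new content of a cell is a function of these bits and the old \emph{triple} formed by the cell and its two neighbors, with blanks outside the row. The input is accepted if the existential player can force an accepting symbol to appear.

The system is the product of a deterministic \emph{protocol} and a nondeterministic \emph{hidden component}. The supervisor plays the universal player. At its turns, only controllable events are defined. All other events are uncontrollable, and we attribute them to the environment.

The protocol produces rows of \emph{records}. In a record, the environment spells an $m$-bit address and the supervisor chooses a triple. A row ends with the record of address $1^m$. The environment and then the supervisor supply their bits, and the next row starts. In the first row, the protocol dictates the triples of the initial configuration in order. In later rows, it offers the triples that overlap the preceding one correctly and are blank outside the row. After a record, the environment has two further possibilities.
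\begin{itemize}
\item If the center of the triple is accepting, it may issue \emph{alarm}.
\item Outside the first row, it may \emph{challenge}. It spells an address and a triple whose successor cell, for the bits preceding this row, differs from the center just written. It then issues \emph{test}.
\end{itemize}
After alarm or test, the next event leads to a non-secret sink with an uncontrollable loop.

The environment is \emph{honest} if the addresses in each row are $0,1,\dots,2^m-1$ in order and a challenge repeats the last address. A nondeterministic automaton of polynomial size detects dishonesty by the end of the faulty address, by guessing the faulty bit. Encode records and challenges in the same way, as binary words of a common length $d=m+O(1)$.

The hidden component never blocks an event. It starts either \emph{idle} or as the detector of dishonesty. The detector becomes \emph{safe} forever upon success. At the start of a row, an idle component may pick a pair $(i,b)\in[d]\times\{0,1\}$. It is then \emph{active} during this row, \emph{dormant} during the next, and idle afterwards. Secret states are entered in exactly three situations:
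\begin{itemize}
\item at the end of a record $x$, by an active $(i,b)$ with $x_i=b$;
\item at alarm, by every component that is not safe;
\item at the test of a challenge $y$, by every component except a safe one or a dormant $(i,b)$ with $y_i=b$.
\end{itemize}
The system has polynomial size.

An observation has value $0$ if it contains neither alarm nor test, or if the environment was dishonest. An honest alarm gives value $1$. Consider an honest challenge $y$. If $y$ is a record of the preceding row, every run is secret at the end of that record or at the test. The value is then at least $1/2$.

If $y$ is not such a record, use the following distribution on runs. With probability $p=d/(2d-1)$, pick $i$ uniformly and activate $(i,y_i)$ in the preceding row. Otherwise stay idle. The test is secret with probability $1-p$. Each record of that row differs from $y$, so its end is secret with probability at most $p(d-1)/d$. Both numbers equal $(d-1)/(2d-1)$, and no other instant is secret.

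If the input is rejected, let the supervisor follow a winning universal strategy and write the true triples for as long as the environment is honest. No honest alarm is possible, and no honest challenge matches a record of the preceding row. Thus $v^*\le(d-1)/(2d-1)$.

If the input is accepted, let the environment play honestly and follow a winning existential strategy. A deadlock-free supervisor must enable some event at each of its turns. If it never writes a wrong center, an alarm eventually becomes possible. Otherwise the environment challenges the first wrong center with the true triple from the preceding row. Thus $v^*\ge1/2$. The gap between the two cases is $1/(4d-2)$. \qed
\end{pf}

\begin{example}
Composing a bounded number of copies does not work for $k=2$. Take two states, both initial, and one observable event labeling all four transitions. Let the claim be ``$t_1\ne t_2$, and the states at $t_1$ and $t_2$ are equal''. Independent fair choices of states show that $v(G)\le1/2$. However, given any $N$ runs with more than $2^N$ instants, some two instants carry the same vector of states. That guess is correct for all $N$ runs. This is why Theorem~\ref{th:main} bounds the intruder's instants rather than the number of runs.
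\end{example}

\section{Concluding remarks}\label{sec5}

The guessing value measures the distance between standard and strong opacity by what an intruder can achieve. Although its exact comparison with $1/2$ is undecidable, a finite automaton approximates it on all observations whenever the format is sparse. This gives approximate verification, and near-optimal enforcement in the two architectures of Theorem~\ref{th:enf}. No other regular format admits an approximation algorithm for all systems and referees.

Two questions remain open here. We do not know whether Theorem~\ref{th:main} holds with an elementary bound for each fixed $k\ge2$. We also make no claim about enforcement outside architectures (A) and (B).

\end{document}
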